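# Reconciling Row and Column Budgets in Sparsity Controlled Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Transport (OT) becomes a model of many-to-many matching once the number of non-zero entries in every row and column of the plan is capped. These budgets can make the marginal constraints unsatisfiable. Known criteria either control one side only or can overestimate the required budgets by a factor linear in the number of points. This paper asks whether a row budget $r$ and a column budget $c$ that can be met separately can also be met together. In general they cannot, but we prove that the budgets $(2r+1,2c+1)$ can always be met together, and that the factor two is optimal. The proof rests on a min-max description of the two-sided problem that is exact up to one unit of budget. In near-linear time, a greedy algorithm either returns a plan that exceeds each budget by at most one or certifies that no plan meets the budgets. Unless P = NP, the extra unit cannot be removed on either side.

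## I. Introduction

Many assignment tasks allow a point to have several partners, but only a few. Liu et al. [1] express such tasks in the language of OT. Their method, SCOTM, searches among the transport plans that have at most $\rho^{\mathrm s}$ non-zero entries per row and $\rho^{\mathrm t}$ per column, and it uses non-uniform marginals to encode priorities. The presence of a cap on both sides distinguishes this feasible domain from that of sparsity-constrained OT [2].

Before any cost can be optimized, the domain has to be non-empty, and the solver of [1] takes one of its members as input. A single budget is understood up to an additive one [3]. For two budgets, [1] gives a sufficient condition that compares the heaviest point on each side with the lightest points on the other. On $n$ points, this condition can ask for budget $n$ when budget $1$ is enough.

The difference between the two cases suggests a question: *if the row budget can be met and the column budget can be met, can one plan meet both?* For ordinary matchings the analogous answer is yes. If one matching covers a given set of left vertices and another covers a given set of right vertices, then a single matching covers both [4]. Transport plans cannot be merged so easily. A plan that is sparse in its rows may have very dense columns, and averaging two plans only unites their supports.

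We show that the two budgets do conflict, and that the worst-case price of the conflict is a factor of two. The paper makes three contributions.

1. We prove a doubling law. Separately feasible budgets $r$ and $c$ make $(2r+1,2c+1)$ feasible, while $(2r-2,2c-2)$ can be infeasible.
2. We characterize two-sided feasibility for arbitrary marginals, up to one unit of budget, by an explicit family of linear inequalities. The characterization contains the condition of [1] as a special case.
3. We give an $\mathcal O((m+n)\log(m+n))$ algorithm that constructs the plan or a violated inequality. To our knowledge, no constant guarantee, additive or multiplicative, was previously known for both budgets at once.

Section II fixes notation and reviews earlier work. Section III presents the results and the algorithm, and Section IV works through two instances. The proofs are in the appendix.

## II. Preliminary and Related Work

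### A. Notation

The sources $s_1,\dots,s_m$ and targets $t_1,\dots,t_n$ carry probability vectors $\mathbf a$ and $\mathbf b$. Throughout, **both vectors are sorted in non-increasing order** and extended by zeros.

For an integer $z\ge0$, let $A(z)=\sum_{i\le z}a_i$ and $B(z)=\sum_{j\le z}b_j$. We interpolate linearly between integers. Thus $A$ and $B$ are concave, non-decreasing functions on $[0,\infty)$ with values in $[0,1]$.

For a finite multiset $\mathcal X$ of non-negative numbers, $\operatorname{top}_k(\mathcal X)$ is the sum of its $k$ largest elements, or of all its elements if there are fewer than $k$. The sum of the remaining elements is $\operatorname{rest}_k(\mathcal X)$.

### B. Optimal Transport with Matching Budgets

Let $\Pi(\mathbf a,\mathbf b)$ be the set of non-negative matrices with row sums $\mathbf a$ and column sums $\mathbf b$. Let $\Omega_{R,C}$ be the set of non-negative matrices with at most $R$ non-zero entries per row and at most $C$ per column. Budgets are positive integers, and $\infty$ denotes an absent budget. The pair $(R,C)$ is *feasible* if
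$$\Pi(\mathbf a,\mathbf b)\cap\Omega_{R,C}\neq\emptyset .$$

A *partial plan* is a non-negative matrix $\mathbf T$ whose row sums are at most $\mathbf a$ and whose column sums are at most $\mathbf b$. Its mass $\|\mathbf T\|_1$ is the sum of its entries. We write $M_{R,C}$ for the largest mass of a partial plan in $\Omega_{R,C}$. The pair $(R,C)$ is feasible exactly when $M_{R,C}=1$.

**Budgets on one side.** Column budgets were introduced into regularized OT in [2]. The closest algorithmic result to ours is due to Beaumont et al. [3], who allocate clients to servers of bounded degree. They show that maximizing the allocated mass is NP-hard, and that the optimal mass can be reached in polynomial time if every server receives one extra connection. Their servers may have different budgets, but the clients have none. Bin packing with splittable items and cardinality constraints [5], [6] is also one-sided.

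**Budgets on both sides.** By [1, Theorem III.1], the pair $(R+1,C+1)$ is feasible if
$$\|\mathbf a\|_\infty\le \min_{|\mathcal J|=R}\sum_{j\in\mathcal J}b_j
\qquad\text{and}\qquad
\|\mathbf b\|_\infty\le \min_{|\mathcal I|=C}\sum_{i\in\mathcal I}a_i,\tag{1}$$
where $\mathcal J\subseteq\{1,\dots,n\}$ and $\mathcal I\subseteq\{1,\dots,m\}$. This condition is far from necessary. If $\mathbf a=\mathbf b$ has one entry $1/2$ and $n-1$ equal entries, then $(1,1)$ is feasible, but (1) applies only to budgets of at least $n$.

### C. Further Related Work

**Sparse plans.** A vertex of $\Pi(\mathbf a,\mathbf b)$ is supported on a forest [7]. This bounds its average degree but not its maximum degree. For uniform marginals, Hosseini and Steinerberger [8] obtain optimal plans with degrees at most $n/\gcd(m,n)$ and $m/\gcd(m,n)$. Our algorithm shares with the north-west corner rule [7] and the alias method [9] the idea of finishing one point at a time and passing on a remainder.

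**Certificates.** Hall-type inequalities determine whether a *given* graph supports a plan; see [10]. In our problem the graph must also be chosen. Our obstruction adapts the classical greedy construction of heavy independent sets in graphs of bounded degree; see, for example, [11]. The resulting guarantee has the same form as the Fürer–Raghavachari theorem on spanning trees of minimum degree [12], although the algorithm is different.

## III. Methodology

We first state the doubling law. We then introduce the inequalities behind it and the algorithm that realizes them.

### A. Problem Formulation

Our main theorem answers the question of the introduction.

**Theorem III.1 (Doubling law).** *If $(r,\infty)$ and $(\infty,c)$ are feasible, then $(2r+1,2c+1)$ is feasible. For all $r,c\ge2$, there are marginals for which $(r,\infty)$ and $(\infty,c)$ are feasible but $(2r-2,2c-2)$ is not.*

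The positive part needs only a weak consequence of its hypothesis. Under a row budget $r$, the $z$ heaviest sources reach at most $rz$ targets. This forces $A(z)\le B(rz)$, a majorization condition. Define
$$r^*=\min\{r>0: A(z)\le B(rz)\text{ for } z=1,\dots,m\},$$
$$c^*=\min\{c>0: B(z)\le A(cz)\text{ for } z=1,\dots,n\},$$
where the minima range over real numbers.

**Theorem III.2.** *If $(\rho^{\mathrm s},\rho^{\mathrm t})$ is feasible, then $\rho^{\mathrm s}\ge r^*$ and $\rho^{\mathrm t}\ge c^*$. Conversely, the pair is feasible whenever*
$$\rho^{\mathrm s}\ge 2r^*+1\qquad\text{and}\qquad\rho^{\mathrm t}\ge 2c^*+1 .$$
*Moreover, $r^*\le n\|\mathbf a\|_\infty$ and $c^*\le m\|\mathbf b\|_\infty$.*

At the price of a factor two, it therefore suffices to compare the heaviest point with the *average* point on the other side. Very light points, which make (1) restrictive, do no harm. The next example shows why the factor is needed.

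**Example III.3.** Fix integers $r,c\ge2$ and $N>r$, and scale the total mass to $N$. Take $N$ targets of mass $1$, one heavy source of mass $r$, and $N(c-1)$ light sources of mass
$$\delta=\frac{N-r}{N(c-1)}<1 .$$

The row budget $r$ can be met. The heavy source fills $r$ targets, and the light sources fill the other targets one after another. Each light source then meets at most two targets.

The column budget $c$ can also be met. Each target takes $r/N$ from the heavy source, together with $c-1$ whole light sources.

Now suppose that the row budget is less than $N$. Some target is missed by the heavy source, and it needs at least $1/\delta$ light sources. For $N=2r-1$ we have $1/\delta>2c-2$, so $(2r-2,2c-2)$ is infeasible. For $N=r+1$, keeping the row budget at exactly $r$ forces a column budget of at least $(r+1)(c-1)$.

**Remark.** The model of [1] also allows a different budget for each point. In that variant no finite factor suffices. Take one source of mass $K$ and $K^2$ sources of mass $1/K$, all with budget $1$. Take one target of mass $K$ with budget $K^2$, and $K$ targets of mass $1$ with budget $1$.

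Matching the two heavy points, and giving $K$ light sources to each unit target, meets all row budgets. Sending the heavy source to the unit targets, and the light sources to the heavy target, meets all column budgets. In every plan, however, either the heavy source meets all $K$ unit targets or some unit target meets at least $K$ light sources. Some budget is thus exceeded by a factor of $K$.

### B. A Min-Max Characterization

The obstruction in Example III.3 selects a heavy source and then a target that this source cannot reach. Longer alternations give further obstructions.

**Definition III.4.** An *$(R,C)$-walk* starts at $(0,0)$ and makes finitely many steps of two kinds:

- a *source step* moves from $(p,q)$ to $(p+1,q+R)$ and gains $a_{p+1}$;
- a *target step* moves from $(p,q)$ to $(p+C,q+1)$ and gains $b_{q+1}$.

The largest total gain of an $(R,C)$-walk is denoted by $V_{R,C}$.

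A source step collects the heaviest available source and discards the $R$ heaviest available targets, which might be its partners. Taking $m$ source steps shows that $V_{R,C}\ge1$. Up to one unit of budget, walks of gain greater than $1$ are the only obstructions.

**Theorem III.5.** *For all marginals and all positive integers $R,C$,*
$$M_{R,C}\;\le\;2-V_{R,C}\;\le\;M_{R+1,C+1}.\tag{2}$$
*In particular, $(R,C)$ is infeasible if $V_{R,C}>1$, and $(R+1,C+1)$ is feasible if $V_{R,C}=1$.*

The gain of each walk is linear in $(\mathbf a,\mathbf b)$. Feasibility is therefore convex in the sorted marginals up to one unit: any mixture of sorted pairs that admit $(R,C)$ admits $(R+1,C+1)$.

The next theorem gives two ways to bound all walks at once.

**Theorem III.6.** *We have $V_{R,C}=1$ in each of the following cases.*

1. *For all integers $z\ge0$,*
$$A(z)\le B\Big(\tfrac{R+1/C}{2}\,z\Big)\qquad\text{and}\qquad B(z)\le A\Big(\tfrac{C+1/R}{2}\,z\Big).\tag{3}$$
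2. *Condition (1) holds.*

The first case yields the doubling law. The second shows that Theorem III.5 contains the criterion of [1] with no loss in the budgets.

### C. Algorithm

The algorithm retires the points of each side from lightest to heaviest. The unmatched mass of a retired point waits in a pool as one indivisible *remainder*, labelled with its owner. The lightest active point on each side computes what it would have left after absorbing the largest remainders from the other side. The point with less left over is retired.

**Algorithm 1: Smaller remainder first.**

**Input:** sorted marginals $\mathbf a,\mathbf b$ and positive integers $R,C$.

**Output:** a partial plan $\mathbf T$ and an $(R,C)$-walk.

1. Set $\mathbf T=\mathbf 0$, $i=m$, $j=n$, and $\mathcal X=\mathcal Y=\emptyset$.
2. While $i+j>0$:
   - Compute $x=a_i-\operatorname{top}_R(\mathcal Y)$ and $y=b_j-\operatorname{top}_C(\mathcal X)$. Use $x=\infty$ if $i=0$ and $y=\infty$ if $j=0$.
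   - If $x\le y$, retire $s_i$. Remove the $R$ largest remainders from $\mathcal Y$, or all of them if there are fewer. For each one, with owner $t_{j'}$, set $T_{ij'}$ to its value. Insert $x$ into $\mathcal X$ with owner $s_i$, and decrease $i$ by one.
   - Otherwise, retire $t_j$. Remove the $C$ largest remainders from $\mathcal X$, or all of them if there are fewer. For each one, with owner $s_{i'}$, set $T_{i'j}$ to its value. Insert $y$ into $\mathcal Y$ with owner $t_j$, and decrease $j$ by one.
3. Start a walk at $(p,q)=(0,0)$ and read the points in reverse order of retirement. At $s_i$, make a source step if $p=i-1$. At $t_j$, make a target step if $q=j-1$.

**Guarantee.** The comparison of $x$ with $y$ ensures that no point absorbs more than its own mass. No remainder has to be split, which is why both degrees stay bounded.

**Theorem III.7.** *Algorithm 1 has the following properties.*

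1. *It uses $\mathcal O((m+n)\log(m+n))$ arithmetic operations and comparisons.*
2. *The matrix $\mathbf T$ is a partial plan in $\Omega_{R+1,C+1}$, supported on a forest.*
3. *The gain of the output walk is at least $2-\|\mathbf T\|_1$.*

Together with the first inequality in (2), this gives $\|\mathbf T\|_1\ge M_{R,C}$. Either $\mathbf T\in\Pi(\mathbf a,\mathbf b)$, in which case it can initialize the solver of [1] for the budgets $(R+1,C+1)$, or the walk proves that $(R,C)$ is infeasible.

**Optimality.** The standard reduction used for one-sided problems (cf. [3]) shows that the extra unit is needed.

**Proposition III.8.** *For every $C\in\{1,2,\dots\}\cup\{\infty\}$, deciding whether $(3,C)$ is feasible is strongly NP-hard. The hard instances have the same answer for all $C$.*

Unless P = NP, a polynomial-time algorithm thus cannot keep the row budget exactly, however much it exceeds the column budget. The same holds with rows and columns exchanged.

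## IV. Worked Examples

This paper reports no numerical experiments. The two instances below can be checked by hand. Their masses are left unnormalized.

### A. Routing Mass Through Heavy Points

**Setup.** Let $\mathbf a=(20,20,20,1,1,1,1,1)$ and $\mathbf b=(20,20,20,5)$. The north-west corner rule pairs the heavy points and gives the last target five partners. Condition (1) requires a column budget of $7$.

**Results.** With $R=C=2$, Algorithm 1 returns, up to a permutation of the light sources,
$$\mathbf T^\top=\begin{pmatrix}19&0&0&1&0&0&0&0\\ 1&18&0&0&1&0&0&0\\ 0&2&17&0&0&1&0&0\\ 0&0&3&0&0&0&1&1\end{pmatrix},$$
so that $\mathbf T\in\Omega_{2,3}$. The heavy targets absorb three light sources, and a heavy source passes the displaced mass to the light target in one piece.

### B. Prioritized Task Assignment

**Setup.** We follow the priority design of [1]. There are $100$ targets of mass $1$, $12$ prioritized sources of mass $8$, and $88$ other sources of mass $1/22$.

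**Results.** The criteria compare as follows.

| Criterion | Conclusion |
|---|---|
| Condition (1) | $(9,23)$ is feasible; no smaller budget is certified on either side |
| Theorem III.2 | $(17,3)$ is feasible |
| Theorem III.5 | $(10,2)$ is feasible and $(8,21)$ is infeasible |

For the second row, $r^*=8$ and $c^*=1$. For $(8,21)$, take twelve source steps, four target steps and four source steps. This walk gains $100+4/22$.

For $(10,2)$, consider a $(9,1)$-walk with $k$ target steps of positive gain and $h$ steps of gain $8$. Since $p\le q$ throughout, each of these $k$ steps discards one of the $100$ sources. If a step of gain $8$ follows all of them, they discard only prioritized sources, and the gain is at most $100-8k+k$. Otherwise $9h+k\le100$, and the gain is at most $8h+k+(100-h-k)/22\le100$.

## Conclusion

Row and column budgets that are separately feasible become jointly feasible after doubling and adding one, and no smaller common factor works. Up to one unit of budget, the conflict between the two sides is described by walks, and a greedy algorithm finds a plan or an obstructing walk in near-linear time.

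These results concern the feasible domain and make no claim about transport cost. We leave open the exact additive term in the doubling law, which lies between $-1$ and $+1$, and the best trade-off when the two budgets are enlarged by different factors.

## Appendix

### A. Proof of the First Inequality in Theorem III.5

Let $\mathbf T\in\Omega_{R,C}$ be a partial plan. Join $s_i$ to $t_j$ when $T_{ij}>0$, and regard the padding points as isolated vertices of mass zero. Given a walk of gain $g$, we select one vertex per step, keeping the selected set independent.

After $h$ source steps and $k$ target steps, the walk is at
$$p=h+Ck,\qquad q=k+Rh.\tag{4}$$
At this time $h$ sources are selected, and at most $Ck$ sources are adjacent to a selected target. Hence one of $s_1,\dots,s_{p+1}$ is neither selected nor adjacent to a selected target. If the next step is a source step, select this vertex. Its mass is at least $a_{p+1}$. Target steps are treated symmetrically.

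We obtain an independent set of mass at least $g$. Every non-zero entry of $\mathbf T$ lies in the row or column of an unselected vertex, and the unselected vertices have total mass at most $2-g$. Thus $\|\mathbf T\|_1\le2-g$. ∎

### B. Proof of Theorem III.7 and of the Second Inequality in Theorem III.5

**Running time.** There are $m+n$ iterations. Each remainder is inserted once and removed at most once. Store each pool in a balanced search tree with subtree sizes and sums, and store $\mathbf T$ sparsely. Each insertion, removal and evaluation of $\operatorname{top}$ then costs $\mathcal O(\log(m+n))$.

**Remainders are non-negative.** We claim that $x,y\ge0$ in every iteration. This is clear in the first. Suppose that it holds in an iteration that retires $s_i$, so that $0\le x\le y$. Let $x',y'$ be the values in the next iteration. Infinite values need no check.

Since $a_{i-1}\ge a_i$ and $\mathcal Y$ has only lost elements, $x'\ge x\ge0$. Inserting $x$ raises $\operatorname{top}_C(\mathcal X)$ by at most $x$, so $y'\ge y-x\ge0$. The retirement of a target is symmetric.

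**The plan.** An entry $T_{ij}$ can be set only when the later of $s_i$ and $t_j$ is retired, so it is set at most once. When $s_i$ is retired with remainder $x$, at most $R$ entries of row $i$ are set, and their sum is $a_i-x$. Afterwards at most one more entry of this row is set, and its value is $x$. The same holds for columns, with $C$ in place of $R$. Hence $\mathbf T$ is a partial plan in $\Omega_{R+1,C+1}$.

Every vertex has at most one neighbor that is retired after it. The first-retired vertex of a cycle would have two, so the support is a forest.

Let $F$ be the final mass of $\mathbf T$. At termination each pool holds exactly the unmatched mass of its side, so
$$\operatorname{rest}_0(\mathcal X)=\operatorname{rest}_0(\mathcal Y)=1-F.\tag{5}$$

**The walk.** Consider the states $(i,j,\mathcal X,\mathcal Y,\mathbf T)$ between iterations, from the last to the first. To each state attach the walk that Step 3 has built after reading the $i+j$ points still active in that state. Let $(p,q)$ be its endpoint and $g$ its gain. We prove by backward induction that
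$$\min\{p-i,\;q-j\}=0\tag{6}$$
and
$$g+\|\mathbf T\|_1+\operatorname{rest}_{p-i}(\mathcal X)+\operatorname{rest}_{q-j}(\mathcal Y)\;\ge\;2-F.\tag{7}$$

In the last state, $i=j=0$ and the walk is empty. Then (6) is trivial and (7) follows from (5).

For the inductive step, suppose by symmetry that the state $(i,j,\mathcal X,\mathcal Y,\mathbf T)$ retires $s_i$ and becomes $(i-1,j,\mathcal X',\mathcal Y',\mathbf T')$. Put $\mu=\operatorname{top}_R(\mathcal Y)$. Then
$$a_i=\mu+x,\qquad \|\mathbf T'\|_1=\|\mathbf T\|_1+\mu,\qquad \mathcal X'=\mathcal X\cup\{x\},$$
and $\mathcal Y'$ is $\mathcal Y$ without its $R$ largest elements. Let the walk of the later state end at $(p,q)$. By induction, $p\ge i-1$ and $q\ge j$.

*Case 1: $p=i-1$.* Step 3 appends a source step, which gains $a_i$ and ends at $(i,q+R)$. So (6) holds. We also have
$$a_i+\|\mathbf T\|_1+\operatorname{rest}_0(\mathcal X)=\|\mathbf T'\|_1+\operatorname{rest}_0(\mathcal X'),
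\qquad
\operatorname{rest}_{q+R-j}(\mathcal Y)=\operatorname{rest}_{q-j}(\mathcal Y').$$
The left side of (7) is therefore the same for the two states.

*Case 2: $p\ge i$.* The walk is unchanged. Condition (6) for the later state forces $q=j$, so (6) also holds for the earlier state. We have
$$\|\mathbf T\|_1+\operatorname{rest}_0(\mathcal Y)=\|\mathbf T'\|_1+\operatorname{rest}_0(\mathcal Y'),
\qquad
\operatorname{rest}_{p-i}(\mathcal X)\ge\operatorname{rest}_{p-i+1}(\mathcal X').$$
The inequality holds because deleting $x$ and the $p-i$ largest elements of $\mathcal X$ is one way to delete at most $p-i+1$ elements of $\mathcal X'$. Hence (7) holds for the earlier state.

In the first state, $\mathbf T=\mathbf 0$ and both pools are empty, so (7) reads $g\ge2-F$. This proves Theorem III.7. It also gives $M_{R+1,C+1}\ge F\ge2-V_{R,C}$, which completes the proof of Theorem III.5. ∎

### C. Proof of Theorem III.6

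**Part 1.** Put
$$\alpha=\frac{R+1/C}{2},\qquad\beta=\frac{C+1/R}{2},\qquad\alpha'=R-\alpha,\qquad\beta'=C-\beta .$$
These numbers satisfy
$$\alpha C=\beta R=\frac{RC+1}{2},\qquad \alpha'C=\beta'R=\frac{RC-1}{2}\ge0.\tag{8}$$
The inequalities $A(z)\le B(\alpha z)$ and $B(z)\le A(\beta z)$ extend from integers to all real $z\ge0$. Indeed, their left sides are affine between consecutive integers and their right sides are concave.

We will use one consequence of concavity. If $p\ge0$ is an integer, $0<w\le1$, $z\ge0$ and $z+1/w\le p+1$, then
$$wA(z)+a_{p+1}\le wA(z+1/w).\tag{9}$$
To see this, note that $z\le p$. The chord of $A$ over $[z,z+1/w]$ is therefore at least as steep as the chord over $[p,p+1]$, whose slope is $a_{p+1}$.

*The invariant.* Consider a non-empty walk with $h$ source steps, $k$ target steps, gain $g$, and endpoint $(p,q)$ given by (4). We show by induction on its length that there are weights $w,e\ge0$ with $w+e=1$ and positions $u,v>0$ such that
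$$g\le wA(u)+eB(v),\tag{10}$$
$$wu+\beta ev+\beta'\frac{k^2}{v}\le p,\tag{11}$$
$$ev+\alpha wu+\alpha'\frac{h^2}{u}\le q.\tag{12}$$
Inequality (10) gives $g\le1$, as required. Inequalities (11) and (12) ensure that enough weight can always be moved to the side on which the next step is taken.

The hypotheses and the invariant are symmetric in sources and targets, so it suffices to treat source steps. For a walk consisting of one source step, $(h,k,p,q)=(1,0,1,R)$. The choice $w=u=v=1$ and $e=0$ gives equality in (10)–(12).

Now append a source step to a walk that satisfies the invariant. The gain increases by $a_{p+1}$, both $h$ and $p$ increase by $1$, and $q$ increases by $R$.

*Case 1: $wu+1\le w(p+1)$.* Then $w>0$. Replace $u$ by $u^+=u+1/w\le p+1$, and keep $w,e,v$. Inequality (10) follows from (9). Both sides of (11) increase by $1$.

Since $u^+\ge u+1$, the Cauchy–Schwarz inequality gives
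$$\frac{(h+1)^2}{u^+}\le\frac{(h+1)^2}{u+1}\le\frac{h^2}{u}+1 .$$
The left side of (12) thus increases by at most $\alpha+\alpha'=R$, and (12) is preserved.

*Case 2: $wu+1>w(p+1)$.* The affine function
$$\lambda\longmapsto wu+\lambda\beta v+1-(w+\lambda)(p+1)$$
is positive at $\lambda=0$. At $\lambda=e$ it equals $wu+\beta ev-p$, which is non-positive by (11). Let $\lambda\in(0,e]$ be its zero, and set
$$w^+=w+\lambda,\qquad e^+=e-\lambda,\qquad u^+=p+1,\qquad v^+=v .$$
Then $w^+u^+=wu+\lambda\beta v+1$. The inequality $B(v)\le A(\beta v)$ and the concavity of $A$ give
$$wA(u)+\lambda B(v)\le wA(u)+\lambda A(\beta v)\le w^+A\big(u^+-1/w^+\big).$$
Applying (9) with weight $w^+$ yields (10) for the longer walk. Moreover,
$$w^+u^++\beta e^+v=wu+\beta ev+1,$$
so (11) is preserved.

It remains to prove (12). From here on, all symbols refer to the longer walk, so that $u=p$. Inequality (11), which we have just verified, now reads
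$$\beta'k^2\le e\,v(p-\beta v).\tag{13}$$
By (4), $h=p-Ck$ and $q=Rp-(RC-1)k$. With (8) this gives
$$\alpha p+\alpha'\frac{h^2}{p}=Rp-2\alpha'Ck+\alpha'\frac{C^2k^2}{p}=q+\frac{RC\,\beta'k^2}{p}.$$
Since $w=1-e$, inequality (12) is therefore equivalent to
$$RC\,\beta'k^2\le e\,p(\alpha p-v).\tag{14}$$
Finally, (8) gives the identity
$$p(\alpha p-v)-RC\,v(p-\beta v)=\alpha\,(p-Cv)^2\ge0 .$$
Thus (13) implies (14), and the induction is complete.

**Part 2.** Given a walk, let $(p,q)$ be its last point in $[0,m]\times[0,n]$, and let $g$ be the gain up to that point. Within this rectangle, the gain of a source step equals the corresponding increase of $A$. By (1), it is also at most the corresponding increase of $B$, which is a sum of $R$ of the entries $b_1,\dots,b_n$. Target steps are symmetric. Hence $g\le\min\{A(p),B(q)\}$.

If the walk ends there, we are done. Otherwise, assume by symmetry that it leaves the rectangle by a source step. Then $p=m$ or $q+R>n$. If $p=m$, only target steps can gain anything further, and the total is at most $g+1-B(q)\le1$. If $q+R>n$, only source steps can gain anything further, and the total is at most $g+1-A(p)\le1$. ∎

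### D. Proofs of Theorems III.2 and III.1

Suppose that a plan has at most $\rho^{\mathrm s}$ non-zero entries per row. The mass of $s_1,\dots,s_z$ goes to at most $\rho^{\mathrm s}z$ targets, so $A(z)\le B(\rho^{\mathrm s}z)$. Hence $\rho^{\mathrm s}\ge r^*$. Likewise, a plan with at most $\rho^{\mathrm t}$ non-zero entries per column forces $\rho^{\mathrm t}\ge c^*$.

Conversely, let $R=\rho^{\mathrm s}-1\ge2r^*$ and $C=\rho^{\mathrm t}-1\ge2c^*$. These are positive integers. The inequalities defining $r^*$ and $c^*$ extend to all integers $z\ge0$, because $A(z)=A(m)$ for $z\ge m$ and $B(z)=B(n)$ for $z\ge n$. By monotonicity, (3) holds. Theorem III.6 gives $V_{R,C}=1$, and Theorem III.5 shows that $(\rho^{\mathrm s},\rho^{\mathrm t})$ is feasible.

Since $\mathbf b$ is sorted, $B(z)\ge\min\{1,z/n\}$. Therefore
$$A(z)\le\min\{1,z\|\mathbf a\|_\infty\}\le B\big(n\|\mathbf a\|_\infty z\big),$$
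and $r^*\le n\|\mathbf a\|_\infty$. The bound on $c^*$ is symmetric. This proves Theorem III.2.

If $(r,\infty)$ and $(\infty,c)$ are feasible, then $r\ge r^*$ and $c\ge c^*$, so $(2r+1,2c+1)$ is feasible by Theorem III.2. Example III.3 with $N=2r-1$ proves the remaining assertion of Theorem III.1. ∎

### E. Proof of Proposition III.8

The 3-Partition problem asks whether $3m$ positive integers can be divided into $m$ triples of equal sum. It is strongly NP-complete [13]. Let $\mathbf b$ consist of these integers, normalized and sorted, and let $\mathbf a$ be uniform on $m$ points.

A partition into such triples gives a plan in $\Omega_{3,1}$. Conversely, a plan with row budget $3$ has at most $3m$ non-zero entries, and each of its $3m$ columns needs at least one. Every column then has exactly one non-zero entry and every row has exactly three, so the rows define the required partition. The answer does not depend on $C$. ∎
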